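# Exceptional Families and Homotopy Paths for a Variational Inequality Problem: Sharp Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset R^n$, $n\ge2$, be a closed convex set with nonempty interior and let $f$ be continuous. The alternative "solution or exceptional family" of Zhao and Han comes from a homotopy that starts at a freely chosen base point. We determine how regular $f$ must be for this homotopy to contain a path from the base point to the solution set or to infinity. Such a path exists for almost every base point if $f\in W^{1,n-1}_{loc}$, in particular if $f$ is locally Lipschitz, and also if $f$ is one-sided Lipschitz. The Lipschitz and Sobolev conditions are sharp. Given $K$, a concave modulus of continuity weaker than Lipschitz and, when $n\ge3$, an Orlicz–Sobolev class of growth $o(t^{n-1})$, we construct a coercive mapping, locally in these classes, whose unique solution cannot be reached by a path from *any* other base point. If the recession cone of $K$ has interior points, as in complementarity problems, we also construct an unsolvable problem of the same regularity with no exceptional path from any base point.

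**Key words:** Complementarity problem, Exceptional family of elements, Homotopy path, Modulus of continuity, Sobolev mapping, Variational inequality

## 1. Introduction

Throughout, $n\ge2$, the set $K\subset R^n$ is closed and convex with nonempty interior, and $f:R^n\to R^n$ is continuous. The variational inequality problem $VI(K,f)$ asks for $x^*\in K$ with

$$(x-x^*)^Tf(x^*)\ge0\quad\text{for all }x\in K.$$

The case $K=R^n_+$ is the nonlinear complementarity problem, and the case $K=R^n$ is the equation $f(x)=0$.

Extending work of Smith [12] and Isac et al. [7], Zhao and Han [14, Theorem 2.1] proved that $VI(K,f)$ has a solution or an exceptional family of elements. They fix a *base point* $a\in K$ and consider the homotopy

$$t(x-a)+(1-t)\phi(x)=0,\qquad \phi(x)=x-P_K(x-f(x)),\tag{1}$$

where $P_K$ is the Euclidean projection onto $K$. Their exceptional family is a sequence of solutions of (1) tending to infinity. By the continuation principle of Leray and Schauder [9] and Browder [3], the sequence can be replaced by a connected set containing $a$. It is natural to ask whether it can be replaced by a *path*, at least for a well-chosen base point. A path is what a continuation method needs.

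For smooth data the answer is classical. Chow, Mallet-Paret and Yorke [4] showed that if $\phi$ is $C^2$, then (1) defines smooth curves for almost every $a$. Watson [13] applied this approach to complementarity problems, and Bates's version of Sard's theorem [2] lowers $C^2$ to $C^{1,1}$. For Lipschitz data, paths can be obtained from the coarea formula; see Alberti et al. [1] on level sets of Lipschitz mappings. The Sobolev coarea formula of Malý et al. [11], applied directly to the homotopy, asks for slightly more than $W^{1,n}$.

In the other direction, it is easy to destroy the path for one prescribed base point (Remark 2.1). Also, Krasinkiewicz [8] and Levin [10] proved that a typical continuous real function on a compact metric space has no arcs in its fibers. Neither fact settles the question. One value $\phi(x)\neq0$ makes $x$ a solution of (1) for a whole ray of base points, so the different base points cannot be treated independently.

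The present paper answers the question on two scales of regularity. Paths exist for almost every base point if $f\in W^{1,n-1}_{loc}$, or if $f$ satisfies the one-sided Lipschitz condition (25) of [14]. Our main results are examples showing that, immediately below the Lipschitz class and below $W^{1,n-1}$, paths can fail to exist for all base points other than solutions. The examples are arbitrarily small perturbations of a constant mapping or of $x-x^*$. Thus "family" cannot be improved to "path" in [14, Theorem 2.1], however the base point is chosen, even if $f$ is Hölder continuous with every exponent below one. To our knowledge, these examples and the sharp exponent $n-1$ are new.

Section 2 defines homotopy paths and proves the existence theorem. Section 3 constructs the examples. Section 4 contains final remarks.

## 2. Definition and existence theorem

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $|E|$ for Lebesgue measure and $t_+$ for $\max\{t,0\}$. The following two results are standard.

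**LEMMA 2.1** [6]. *The solutions of $VI(K,f)$ are exactly the zeros of $\phi$.*

**LEMMA 2.2** (Sard's theorem and the coarea formula [5]). *Let $\Phi:R^{n+1}\to R^n$ be $C^\infty$, and let $v$ be the vector of signed maximal minors of $D\Phi$. Almost every $a$ is a regular value, and then $\Phi^{-1}(a)$ is a properly embedded one-dimensional manifold with tangent $v$. For every Borel function $u\ge0$,*

$$\int_{R^n}\int_{\Phi^{-1}(a)}u\,d\mathcal H^1\,da=\int_{R^{n+1}}u\,\|v\|.$$

We put $s=(1-t)/t$ in (1).

**DEFINITION 2.1.** For $a\in K$ let

$$X(a)=\{x\in R^n:\ x+s\phi(x)=a\ \text{ for some } s\ge0\}.$$

A *homotopy path from $a$* is a continuous mapping $\gamma:[0,L)\to X(a)$, $0<L\le\infty$, such that $\gamma(0)=a$ and every accumulation point of $\gamma(t)$ as $t\to L$ solves $VI(K,f)$. It is an *exceptional path* if $\|\gamma(t)\|\to\infty$.

Neither smoothness nor monotonicity of $s$ is required. If the problem is unsolvable, every homotopy path is exceptional.

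To compare this with [14], let $x\in X(a)$ with $s>0$, and put $\alpha=1+1/s$. The defining equation reads

$$\alpha x+(1-\alpha)a=P_K(x-f(x)).$$

Hence $x\in K$, and $-f(x)-(\alpha-1)(x-a)$ is normal to $K$ at $\alpha x+(1-\alpha)a$. When $K$ is given by constraints satisfying a constraint qualification, this is the multiplier system of [14, Definition 2.1]. Conversely, every exceptional family in the sense of [14] with base point $a$ lies in $X(a)$.

**THEOREM 2.1.** *Suppose that $f$ is a locally uniform limit of $C^\infty$ mappings $f_\nu$ whose Jacobian minors of orders $1,\dots,n-1$ are bounded in $L^1$ on each ball. Then there is a Lipschitz homotopy path from almost every $a\in K$.*

*Proof.* Let $P_\nu\to P_K$ be mollifications of the projection, so that $\|DP_\nu\|\le1$ in the operator norm. Put

$$\phi_\nu(x)=x-P_\nu(x-f_\nu(x)),\qquad \Phi_\nu(x,s)=x+s\phi_\nu(x).$$

Then $D\Phi_\nu=[\,I+sD\phi_\nu,\ \phi_\nu\,]$. Write $v=(v_x,v_s)$ for its vector of maximal minors. Each entry of $v_x$ is a determinant containing the column $\phi_\nu$, so it involves only minors of order $n-1$ of

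$$I+sD\phi_\nu=\big[(1+s)I-sDP_\nu\big]+sDP_\nu\,Df_\nu .$$

By the Cauchy–Binet formula and the hypothesis, the integral of $\|v_x\|$ over $E_m=\{\|x\|\le m,\ 0\le s\le m\}$ is at most a constant $C_m>0$ independent of $\nu$.

Let $\ell_{\nu,m}(a)$ be the length traced by the $x$-component along $\Phi_\nu^{-1}(a)\cap E_m$. Lemma 2.2, with $u=\|v_x\|/\|v\|$ on $E_m\cap\{v\ne0\}$ and $u=0$ elsewhere, gives $\int\ell_{\nu,m}(a)\,da\le C_m$. Apply Fatou's lemma to $\sum_m2^{-m}\ell_{\nu,m}/C_m$. It follows that almost every $a$ is a regular value of all $\Phi_\nu$ and satisfies, along a subsequence depending on $a$,

$$\sup_\nu\ell_{\nu,m}(a)<\infty\quad\text{for every }m.\tag{2}$$

Fix such an $a\in K$ and let $\Omega=\{\phi\ne0\}$. If $a\notin\Omega$, the constant path suffices. Otherwise we may assume that $\phi_\nu(a)\ne0$ for all $\nu$.

The manifold $\Phi_\nu^{-1}(a)$ meets $\{s=0\}$ only at $(a,0)$, and transversally. It therefore contains a curve in $\{s\ge0\}$ that starts at $(a,0)$ and eventually leaves every compact set. On this curve $\phi_\nu(x)\ne0$, since $\phi_\nu(x)=0$ would give $x=a$. Thus its tangent has nonzero $x$-component. Let $\gamma_\nu:[0,L_\nu)\to R^n$ be the $x$-component of the curve, parametrized by arc length. If $L_\nu<\infty$, extend $\gamma_\nu$ to $[0,\infty)$ by its limit.

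Let $Y\subset\Omega$ be compact. For large $\nu$, the parameter $s=\|x-a\|/\|\phi_\nu(x)\|$ is uniformly bounded at points of the curve with $x\in Y$. Consequently $\gamma_\nu(t)\notin Y$ for $t$ close to $L_\nu$. By (2), the total time that the extended $\gamma_\nu$ spends in $\operatorname{int}Y$ is bounded independently of large $\nu$.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a 1-Lipschitz mapping $\gamma:[0,\infty)\to R^n$ with $\gamma(0)=a$. Whenever $\gamma(t)\in\Omega$, we have $t<L_\nu$ for large $\nu$ and the corresponding values of $s$ are bounded. Hence $\gamma(t)\in X(a)$.

Two cases are possible.

*Case 1.* $\gamma$ leaves $\Omega$. Stop it at the first exit time $L$. Then $\gamma(L)$ is a solution by Lemma 2.1.

*Case 2.* $\gamma$ stays in $\Omega$. By Fatou's lemma, it spends finite time in the interior of each compact subset of $\Omega$. Being Lipschitz, it has no accumulation point in $\Omega$ as $t\to\infty$.

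In both cases we have a homotopy path. ∎

**COROLLARY 2.1.** *There is a homotopy path from almost every $a\in K$ if the continuous mapping $f$ satisfies one of the following conditions.*

1. *$f\in W^{1,n-1}_{loc}$; for example, $f$ is locally Lipschitz.*
2. *For some real $\lambda$, $(x-x')^T(f(x)-f(x'))\ge\lambda\|x-x'\|^2$ for all $x,x'$.*

*Proof.* Let $f_\nu$ be mollifications of $f$. In the first case apply Hölder's inequality. In the second, $q_\nu(x)=f_\nu(x)+(1-\lambda)x$ is strongly monotone with modulus one. It is therefore injective, and all singular values of $Dq_\nu$ are at least one. So every minor of $Dq_\nu$ is bounded by $|\det Dq_\nu|$, whose integral over a ball $B$ is $|q_\nu(B)|$. This is bounded in $\nu$. Finally, the minors of $Df_\nu$ are fixed linear combinations of 1 and the minors of $Dq_\nu$. ∎

**REMARK 2.1.** "Almost every" cannot be replaced by "every", even for $f\in C^\infty$. Take $K=R^2$ with coordinates $(y,z)$, and $a=0$. Let $\mu(z)$ be smooth and positive for $z\ne2$, equal to 1 for $z\le1$, and equal to $e^{-1/(z-2)^2}$ near 2. Let $\beta(z)$ be smooth for $z\neq2$, equal to 0 for $z\le1$, and equal to $\sin(1/(z-2))$ near 2. Then $F=(y-\mu(z)(y-\beta(z)))/z$ extends smoothly to $R^2$. For $f=-(F,1)$, the set $X(0)$ is the graph $y=\beta(z)$ when $0\le z<2$. No path in $X(0)$ from 0 reaches $z=2$.

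## 3. Counterexamples

Put $k=n-1$. Fix a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with

$$\omega(0)=0,\qquad \omega(t)/t\to\infty\quad(t\to0).\tag{3}$$

If $n\ge3$, also fix a convex, strictly increasing function $\Theta$ on $[0,\infty)$ with

$$\Theta(0)=0,\qquad\Theta(t)/t^{k}\to0\quad(t\to\infty).\tag{4}$$

For a continuous mapping $G$, weakly differentiable if $n\ge3$, define the norm

$$\|G\|_*=\sup\|G\|+\sup_{x\ne x'}\frac{\|G(x)-G(x')\|}{\omega(\|x-x'\|)}+\inf\Big\{\sigma>0:\int\Theta(\|DG\|/\sigma)\le1\Big\}.$$

The last term is omitted when $n=2$. For instance, let $\omega(t)=t\log(1/t)$ near zero and $\Theta(t)=\sum_{m\ge1}2^{-m}t^{k-1/m}$. Then a mapping of finite norm is Hölder continuous with every exponent below one, and it belongs to $W^{1,p}_{loc}$ for all $1\le p<n-1$.

We use two elementary properties of this norm. By (3), its second term tends to zero along any uniformly Lipschitz sequence that tends to zero uniformly. Also, a bi-Lipschitz change of variables, or multiplication by a compactly supported Lipschitz function, increases the norm by at most a constant factor.

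Write points as $(y,z)\in R^k\times R$ and base points as $(b,c)$. If $\phi=-(F,1)$ with $F:R^n\to R^k$, the homotopy equation gives $s=z-c$ and

$$y=b+(z-c)F(y,z).\tag{5}$$

The next lemma blocks a whole compact set of base points with one small perturbation.

**LEMMA 3.1.** *Let $z_-<z_+$ and $\tau>0$. Let $Q\subset R^k$ and $J\subset(-\infty,2z_--z_+]$ be compact. There is a continuous $F:R^n\to R^k$ such that*

1. *$\|F\|_*\le\tau$, and $F(y,z)=0$ unless $\operatorname{dist}(y,Q)<\tau$ and $z_-<z<z_+$;*
2. *for every $b\in Q$ and $c\in J$, no continuous path of solutions of (5) joins $\{z=z_-\}$ to $\{z=z_+\}$.*

The perturbation consists of infinitely many combs, each a horizontal layer with thin teeth hanging from it. To cross the $j$th layer, a path must go around the tips of a number of teeth proportional to $j$. A path might escape this by climbing through a tooth of a coarser comb. A Lipschitz background term prevents that for all base points at once.

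*Proof.* An affine change of $z$, with the corresponding rescaling of $F$, preserves (5). After decreasing $\tau$ if necessary, we may thus assume that $z_-=0$ and $z_+=5$. Then $c\le-5$ on $J$. Choose $\Lambda$ and $R$ such that

$$1\le z-c\le\Lambda\qquad(0\le z\le5,\ c\in J)$$

and the $\tau$-neighborhood of $Q$ lies in $[-R+2,R-2]^k$. Constants $C$ below do not depend on $j$ or on the parameters $\kappa,\eta_j,\varepsilon_j$.

*Step 1. The combs.* We first work in auxiliary coordinates $(p,z)\in R^k\times[0,5]$. For $j\ge1$ and parameters $0<\eta_j\le1/4$, $0<\varepsilon_j\le1$, put

$$h_j=3+2^{-j},\qquad w_j=\eta_j\varepsilon_j,\qquad M_j=j/\eta_j,$$

$$d^j_l(p)=\operatorname{dist}(p_l,\varepsilon_j\mathbb Z),\qquad r_j(p)=\max_{1\le l\le k}d^j_l(p).$$

Let $\rho_j(p,z)$ be the distance in the maximum norm to the comb

$$\{z=h_j\}\ \cup\ \big(\varepsilon_j\mathbb Z^k\times[2,h_j]\big).$$

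With $\chi_j=\min\{1,(2-\rho_j/w_j)_+\}$, define

$$B^j=M_j\big((w_j-\rho_j)_+,\ (d_2^j-d_1^j)\chi_j,\ \dots,\ (d_k^j-d_1^j)\chi_j\big).\tag{6}$$

For $k=1$ only the first component is present. Note that $B^j_1\ge0$, and that $B^j=0$ where $\rho_j\ge2w_j$.

We have $\sup\|B^j\|\le CM_j\varepsilon_j$, and $B^j$ has Lipschitz constant at most $CM_j/\eta_j$. Outside the layer $|z-h_j|\le2w_j$, it is supported where $r_j\le2w_j$. There $|d^j_l-d^j_1|\le2w_j$, so $\|DB^j\|\le CM_j$. Hence, on the box $D=[-R,R]^k\times[0,5]$, the derivative of $B^j$ is

- at most $Cj/\eta_j$ on a set of measure at most $C\eta_j^k$,
- at most $Cj/\eta_j^2$ on a set of measure at most $C\varepsilon_j$,

and zero almost everywhere else.

By (4), the contribution of the first set to the last term of the norm tends to zero with $\eta_j$, uniformly in $\varepsilon_j$. For fixed $\eta_j$, all other contributions to the norm on $D$ tend to zero with $\varepsilon_j$.

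Given $\kappa>0$, we can therefore choose $\eta_1,\varepsilon_1,\eta_2,\varepsilon_2,\dots$ in this order so that $\eta_j\le\kappa2^{-j}$, the norm of $B^j$ on $D$ is at most $\kappa2^{-j}$, the $w_j$ decrease, $w_j\le2^{-j-2}$, and $\sup\|B^j\|\le2^{-j}w_{j-1}/\Lambda$ for $j\ge2$. In particular,

$$\sum_{i\ge j}\sup\|B^i\|\le\frac{w_{j-1}}{2\Lambda}\qquad(j\ge2).\tag{7}$$

Put $B=\sum_jB^j$. It vanishes for $z\le1$ and for $z\ge4$.

*Step 2. The background term and the mapping $F$.* Let

$$A=[-R,R]\cap\bigcup_{j\ge1}\{\xi:\operatorname{dist}(\xi,\varepsilon_j\mathbb Z)\le3w_j\},\qquad g(\xi)=|A\cap(-\infty,\xi]|.$$

The function $g$ is nondecreasing and 1-Lipschitz, and $0\le g\le|A|\le C\kappa$. Take $\kappa$ so small that $g\le1/5$. Relate $p$ to $y$ by

$$y_1=p_1+zg(p_1),\qquad y_l=p_l\quad(l\ge2).$$

This is a bi-Lipschitz change of coordinates on $R^k\times[0,5]$, with constants independent of the parameters, and $\|y-p\|\le1$.

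Fix a Lipschitz cutoff $\psi(y,z)$ on this slab that equals 1 if $\operatorname{dist}(y,Q)\le\tau/2$ and $z\le4$, and vanishes if $\operatorname{dist}(y,Q)\ge\tau$ or $z=5$. Let $\theta(z)=\min\{z,1\}$ and $e_1=(1,0,\dots,0)\in R^k$. Define

$$F=\psi\cdot\big(\theta(z)g(p_1)e_1+B(p,z)\big)\qquad(0\le z\le5),$$

and $F=0$ elsewhere.

The function $\theta g$ is 2-Lipschitz. As $\kappa\to0$, it tends to zero uniformly and its gradient tends to zero in measure on $D$. Its norm on $D$ therefore tends to zero, and so does $\|F\|_*$. Fix $\kappa$ such that $\|F\|_*\le\tau/(2\Lambda)$. This proves assertion 1.

Suppose now that a path as in assertion 2 exists, parametrized by a compact interval. We may assume that it starts on $z=0$ and stays in $0\le z\le5$. At its starting point $p=y=b$. By (5), $\|y-b\|\le\tau/2$ along the path. Thus $|p_1|\le R-1$, and $\psi=1$ whenever $z\le4$. Put

$$\Psi(\xi)=\xi+cg(\xi)-b_1 .$$

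For $z\le4$, equation (5) becomes

$$\Psi(p_1)=(z-c)\big(B_1-(1-\theta)g(p_1)\big),\tag{8}$$

$$p_l-b_l=(z-c)B_l\qquad(l\ge2).\tag{9}$$

The function $\Psi$ is $\Lambda$-Lipschitz and is nonpositive on $(-\infty,b_1]$. It has slope $1+c\le-1$ on every interval contained in $A$.

Fix $j>12$. In Steps 3–5 we consider the path only until it first reaches the height $h_j$.

*Step 3. The path avoids the coarser combs.* Let $i<j$. Since $h_i-2w_i\ge h_j$, the mapping $B^i$ vanishes at every point with $z\le h_j$ outside the closed set

$$N_i=\{r_i\le2w_i,\ z\ge1\}.$$

Suppose that the path meets $N_1\cup\dots\cup N_{j-1}$, for the first time at $(\bar p,\bar z)\in N_i$. At earlier times, (7) and (8) give $\Psi(p_1)\le w_{j-1}/2$. Since $p_1$ moves continuously from $b_1$, it follows that

$$\Psi\le w_{j-1}/2\quad\text{on }(-\infty,\bar p_1].\tag{10}$$

On the other hand, $\theta(\bar z)=1$ and $B_1\ge0$, so $\Psi(\bar p_1)\ge0$ by (8). The interval $[\bar p_1-w_i,\bar p_1]$ lies in $A$. Hence

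$$\Psi(\bar p_1-w_i)\ge w_i\ge w_{j-1},$$

contradicting (10). Therefore $B=\sum_{i\ge j}B^i$ along the path.

*Step 4. The path makes a long sideways movement.* Drop the index $j$ from $\varepsilon_j,w_j,M_j,r_j,\rho_j$ and $d_l^j$, and put $\delta=Mw=j\varepsilon$. Initially $\Psi(p_1)\le0$. At height $h_j$ we have $\rho=0$, so $\Psi(p_1)\ge\delta$. There is thus a subpath along which $\Psi(p_1)$ passes from $\delta/4$ to $\delta/2$ and stays between these values.

On this subpath (8) gives $B_1>0$, hence $z>1$ and $\theta=1$. Therefore $\delta/(4\Lambda)\le B_1\le\delta/2$. By (7), the terms with $i>j$ contribute at most $w/(2\Lambda)<\delta/(4\Lambda)$ to $B_1$. It follows that $0<B^j_1\le\delta/2$, that is,

$$w/2\le\rho<w.\tag{11}$$

In particular $\chi_j=1$ on the subpath.

Along the subpath $p_1$ changes by at least $\delta/(4\Lambda)=j\varepsilon/(4\Lambda)$. So it contains $\lfloor j/(4\Lambda)\rfloor$ consecutive pieces, each of which ends when $p$ first reaches distance $\varepsilon$, in the maximum norm, from its value at the beginning of the piece.

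*Step 5. Each piece visits both $\{z>3\}$ and $\{z<2\}$.* On a given piece some coordinate $p_m$ sweeps an interval of length $\varepsilon$. Hence $d_m=0$ at some time $t'$ and $d_m=\varepsilon/2$ at some time $t''$.

At $t''$ we have $r=\varepsilon/2>w$. By (11), $z>h_j-w>3$.

To treat $t'$, put $u_l=(z-c)M(d_l-d_1)$ for $1\le l\le k$. Then $u_1=0$. For $l\ge2$, (6), (7) and (9) give $|u_l-(p_l-b_l)|\le w/2$. Each $u_l$ thus oscillates by at most $2\varepsilon+w\le3\varepsilon$ on the piece, and

$$u_l-u_m=(z-c)M(d_l-d_m)$$

oscillates by at most $6\varepsilon$. This difference is nonpositive at $t''$, where $d_m$ takes the largest possible value. At $t'$ we therefore have

$$d_l\le6\varepsilon/M=6w/j<w/2\qquad\text{for all }l.$$

So $r<\rho$ at $t'$, by (11). But $\rho\le r$ whenever $2\le z\le h_j$. Hence $z<2$ at $t'$.

We have shown that, for every $j>12$, the original path has $\lfloor j/(4\Lambda)\rfloor$ nonoverlapping time intervals on each of which $z$ oscillates by more than 1. This contradicts its uniform continuity. ∎

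We first apply the lemma to unsolvable problems.

**THEOREM 3.1.** *Let $K$ be unbounded, let $e$ be a unit recession direction of $K$, and let $\tau>0$. There is a continuous $f$ with $\|f+e\|_*\le\tau$ such that $VI(K,f)$ has no solution, and has no exceptional path from any $a\in K$ whose ray $a+R_+e$ meets $\operatorname{int}K$.*

*This covers every interior base point. It covers every $a\in K$ if $e$ is interior to the recession cone, as can be arranged for $K=R^n_+$ and $K=R^n$.*

*Proof.* Use orthonormal coordinates $(y,z)$ with $z=e^Tx$. For $m\ge1$, let $Q_m$ be the compact set of those $y$ with $\|y\|\le m$ for which the closed ball of radius $2/m$ about $(y,2m)$ lies in $K$. Apply Lemma 3.1 with

$$[z_-,z_+]=[2m,2m+1],\qquad Q=Q_m,\qquad J=[-m,m]$$

and tolerance $\min\{\tau2^{-m},1/m\}$. Call the result $F_m$, taking $F_m=0$ if $Q_m$ is empty. Set $F=\sum_mF_m$ and $f=-(F,1)$. Then $\|f+e\|_*\le\tau$.

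For $x\in K$ we have $x-f(x)\in K$. This is clear if $F(x)=0$. If $F_m(x)\ne0$, then $(y+F(x),2m)\in K$ by the choice of $Q_m$, and $x-f(x)$ is obtained from this point by adding a positive multiple of $e$. Thus $\phi=f\ne0$ on $K$. The problem has no solution, and $X(a)$ consists of solutions of (5) with $z\ge c$.

Since $F$ is bounded, $z\to\infty$ along any exceptional path from $a=(b,c)$. Such a path crosses the slab $2m\le z\le2m+1$ for all large $m$. If the ray from $a$ meets $\operatorname{int}K$, then $b\in Q_m$ and $|c|\le m$ for all large $m$. This contradicts Lemma 3.1. ∎

The same failure occurs for coercive problems with a unique solution, and also on bounded sets.

**THEOREM 3.2.** *Let $x^*\in\operatorname{int}K$ and $0<\tau<1$. There is a continuous $T:R^n\to K$ with*

$$\|T-x^*\|_*\le\tau,\qquad\|T(x)-x^*\|\le\tau\|x-x^*\|\quad\text{for all }x,$$

*such that $f(x)=x-T(x)$ has the following properties. It is coercive, $x^*$ is the only solution of $VI(K,f)$, and there is no homotopy path from any $a\in K\setminus\{x^*\}$.*

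*Proof.* Translate so that $x^*=0$. Let $e^1,e^2,\dots$ run through the $2n$ signed coordinate vectors, each occurring infinitely often. On the half-space $(e^m)^Tx>0$ use the projective coordinates

$$x=(y+e^m)/z,\qquad y\in(e^m)^\perp\cong R^k,\quad z>0.$$

Apply Lemma 3.1 with

$$[z_-,z_+]=[2\cdot3^m,3^{m+1}],\qquad Q=[-1,1]^k,\qquad J=[0,3^m]$$

and tolerance $\tau_m\le1$, obtaining $F_m$. Define $T_m(x)=F_m(y,z)\in(e^m)^\perp$ on the half-space, and $T_m=0$ elsewhere. Since $\|x\|_\infty=\max\{1,\|y\|_\infty\}/z$, the mapping $T_m$ vanishes outside the interior of the shell

$$S_m=\{3^{-m-1}\le\|x\|_\infty\le3^{-m}\}.$$

The coordinate change is smooth and bi-Lipschitz near $[-2,2]^k\times[z_-,z_+]$. Hence $\|T_m\|_*\le C_m\tau_m$ with $C_m$ independent of $\tau_m$. For sufficiently small $\tau_m$, the sum $T=\sum_mT_m$ takes its values in $K$ and satisfies both stated bounds.

Now $\phi(x)=x-T(x)=f(x)$ and $x^Tf(x)\ge(1-\tau)\|x\|^2$. So $f$ is coercive and 0 is the only solution. The set $X(a)$ is described by

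$$x=ta+(1-t)T(x),\qquad0<t\le1.\tag{12}$$

It is bounded, so any homotopy path converges to 0.

Suppose that there is such a path from $a\ne0$. Choose $m$ with $3^{-m}<\|a\|_\infty=(e^m)^Ta$. Then $a=(b+e^m)/c$ with $b\in Q$ and $0<c<3^m$. Some subpath crosses $S_m$ from its outer to its inner boundary while remaining in $S_m$.

On this subpath $T=T_m$ is orthogonal to $e^m$. So (12) gives $(e^m)^Tx=t/c>0$, that is, $z=c/t$. Multiplying the remaining components of (12) by $z$ gives

$$y=b+(z-c)F_m(y,z).$$

At both ends $T=0$, so $y=b$ and $\|x\|_\infty=1/z$. Thus $z$ runs from $3^m$ to $3^{m+1}$, contradicting Lemma 3.1. ∎

Equation (12) is the usual fixed point homotopy of $T$. In this example the iteration $x\mapsto T(x)$ converges linearly to $x^*$ from every starting point, whereas no path in the homotopy leads to $x^*$ from another base point.

For concave $\omega$ with $\omega(0)=0$, the quotient $\omega(t)/t$ is monotone. Hence either it is bounded or (3) holds. Corollary 2.1 and Theorem 3.2 now give the exact thresholds.

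**COROLLARY 3.1.** *Fix a closed convex $K\subset R^n$ with nonempty interior, $n\ge2$. Say that a class of mappings has the path property if each of its members has a homotopy path from almost every $a\in K$.*

1. *For a concave modulus of continuity $\omega$, the class of mappings with modulus $O(\omega)$ on each ball has the path property if and only if $\omega(t)=O(t)$ as $t\to0$.*
2. *For $1\le p<\infty$, the class of continuous mappings in $W^{1,p}_{loc}$ has the path property if and only if $p\ge n-1$.*

*Whenever the property fails, the class contains a mapping with a unique solution and no homotopy path from any other base point.*

The one-sided condition in Corollary 2.1 is sharp in the same sense. For any $\omega$ satisfying (3), the mapping of Theorem 3.2 obeys

$$(x-x')^T(f(x)-f(x'))\ge\|x-x'\|^2-\tau\|x-x'\|\,\omega(\|x-x'\|).$$

## 4. Final remarks

Continuity alone gives the alternative of [14] and its refinement to connected sets. The further refinement to paths holds for almost every base point under a Lipschitz, one-sided Lipschitz or $W^{1,n-1}$ condition. Below these conditions it can fail for every base point that is not already a solution. The exponent is $n-1$ because the length of the $x$-component of the path does not involve the full Jacobian determinant of $f$.

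The examples concern the exact homotopy (1). They do not prevent simplicial or smoothing methods from following approximate paths. They also leave open a stronger question. We exclude paths from the base point to a solution or to infinity, but our sets $X(a)$ still contain line segments. We do not know for which Hölder exponents, if any, there is a mapping without zeros on $K=R^n$ such that no set $X(a)$ contains an arc.

## References

1. Alberti, G., Bianchini, S. and Crippa, G. (2013), Structure of level sets and Sard-type properties of Lipschitz maps, *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* 12, 863–902.
2. Bates, S.M. (1993), Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.* 117, 279–283.
3. Browder, F.E. (1960), On continuity of fixed points under deformations of continuous mappings, *Summa Brasil. Math.* 4, 183–191.
4. Chow, S.N., Mallet-Paret, J. and Yorke, J.A. (1978), Finding zeroes of maps: homotopy methods that are constructive with probability one, *Math. Comp.* 32, 887–899.
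5. Federer, H. (1969), *Geometric Measure Theory*, Springer, New York.
6. Harker, P.T. and Pang, J.S. (1990), Finite-dimensional variational inequality and nonlinear complementarity problems: a survey of theory, algorithms and applications, *Math. Programming* 48, 161–220.
7. Isac, G., Bulavski, V. and Kalashnikov, V. (1997), Exceptional families, topological degree and complementarity problems, *J. Global Optim.* 10, 207–225.
8. Krasinkiewicz, J. (1996), On mappings with hereditarily indecomposable fibers, *Bull. Polish Acad. Sci. Math.* 44, 147–156.
9. Leray, J. and Schauder, J. (1934), Topologie et équations fonctionnelles, *Ann. Sci. École Norm. Sup. (3)* 51, 45–78.
10. Levin, M. (1996), Bing maps and finite-dimensional maps, *Fund. Math.* 151, 47–52.
11. Malý, J., Swanson, D. and Ziemer, W.P. (2003), The co-area formula for Sobolev mappings, *Trans. Amer. Math. Soc.* 355, 477–492.
12. Smith, T.E. (1984), A solution condition for complementarity problems, with an application to spatial price equilibrium, *Appl. Math. Computation* 15, 61–69.
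13. Watson, L.T. (1979), Solving the nonlinear complementarity problem by a homotopy method, *SIAM J. Control Optim.* 17, 36–46.
14. Zhao, Y.B. and Han, J. (1999), Exceptional family of elements for a variational inequality problem and its applications, *J. Global Optim.* 14, 313–330.
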